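# Least Relative Change: An Entrywise Proof for the Statistical Quasi-Newton Update

Claude

*Autonomous unpublished manuscript*

**Abstract**

The statistical quasi-Newton (SQN) update of Liu and Vander Wiel minimizes the relative change in a Hessian estimate, in the Frobenius norm, among positive semidefinite matrices that satisfy the quasi-Newton condition. This note gives a simpler proof under the original assumptions: the current estimate is positive definite and the observed curvature along the step is positive. After a suitable choice of axes, the semidefinite constraint can be replaced by a lower bound on one matrix entry, and the minimizer is read off from a sum of squares. The proof needs no eigenvalues, no matrix Schur complement and no projection theorem. It yields uniqueness, the minimum value and the exact condition for singularity. The same argument shows that the safeguarded update used in the SQN algorithm is the least-change update among those bounded below by a fixed fraction of the BFGS update.

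**Key Words:** BFGS, least change, negative Broyden family, semidefinite completion.

## 1 Introduction

A quasi-Newton method revises its Hessian estimate after every step, and a standard design principle is to make the smallest revision that agrees with the new gradient. The classical versions of this problem have only linear constraints. Liu and Vander Wiel (2004, 2007) also require the revised estimate to be positive semidefinite. Their main theorem solves the resulting problem in closed form, and their proof optimizes over the spectrum of an unknown matrix. This note shows that the semidefinite constraint affects the solution through a single scalar inequality, so that the spectral analysis can be omitted.

### 1.1 The least-change problem

Let $B$ be a symmetric positive definite $n\times n$ Hessian estimate, $\delta$ the latest step and $\gamma$ the corresponding change in gradient. Assume throughout that $\delta'\gamma>0$, as is guaranteed by the Wolfe curvature condition. A prime denotes transposition, and $M\ge 0$ means that $M$ is symmetric and positive semidefinite. The relative change from $B$ to a new estimate $B_+$ is

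$$E_B\equiv B^{-1/2}(B_+-B)B^{-1/2},$$

and the problem is

$$\text{minimize }\ \|E_B\|_F\quad\text{subject to}\quad B_+\delta=\gamma,\quad B_+\ge 0. \tag{1}$$

For $n=1$ the quasi-Newton condition $B_+\delta=\gamma$ leaves nothing to choose, so take $n\ge2$.

### 1.2 Preview of the argument

Coordinates can be chosen so that $B$ is the identity, the step lies on the first axis and the change in gradient lies in the plane of the first two axes. The quasi-Newton condition then fixes the first row and column of the update. The leading $2\times2$ block forces a lower bound on the second diagonal entry. Raising that entry to its bound if necessary, and leaving all other free entries alone, already gives a semidefinite matrix. This matrix must therefore be the solution.

Section 2 reviews earlier work and identifies the borrowed ideas. Section 3 states and proves the theorem and then treats the safeguarded update. Section 4 compares the proof with the alternatives.

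## 2 Least-Change Arguments

### 2.1 Historical background

Greenstadt (1970) and Goldfarb (1970) derived quasi-Newton updates by minimizing weighted Frobenius norms. Dennis and Schnabel (1979) organized such derivations around projections onto affine sets. Güler, Gürtuna and Shevchenko (2006) simplified them by working directly in the space of symmetric matrices.

Adapting coordinates to the step is also an established device. Powell (1987) rotates a set of conjugate directions so that the first is parallel to the step. The analyses of Davidon (1975) and of Dennis and Wolkowicz (1993) exploit the fact that a Broyden update, measured relative to $B$, changes at most a two-dimensional subspace. Bierly, Garcia and Horn (2024) study the existence of semidefinite solutions $A$ of $AX=Y$ by rotating it into a matrix completion problem.

### 2.2 The closest arguments

Theorem 1 below, its notation and the coordinates of Section 3.1 are due to Liu and Vander Wiel. Their proof is the only one of this theorem that I know in the literature. Comparisons here refer to their 2004 text; I have not examined the proof as printed in the 2007 journal version.

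The closest argument in spirit is Higham's (1988) derivation of the nearest semidefinite matrix in the Frobenius norm. He diagonalizes the target matrix, keeps only the requirement that the approximant have a nonnegative diagonal, and minimizes entry by entry. The proof below borrows this pattern of rotating and then relaxing. Its contribution is the observation that, for problem (1), it is enough to align one known vector with an axis and keep one $2\times2$ constraint. No result from the cited works is assumed.

## 3 SQN: One Entry at a Time

### 3.1 Canonical coordinates

Put $\sigma\equiv(\delta'B\delta)^{1/2}$ and let $U$ be any orthogonal matrix with first column $B^{1/2}\delta/\sigma$. Define

$$\tilde B_+\equiv U'B^{-1/2}B_+B^{-1/2}U,\qquad \begin{bmatrix}a\\ b\end{bmatrix}\equiv \frac{U'B^{-1/2}\gamma}{\sigma},\qquad r\equiv\frac{b'b}{a},$$

where $a=\delta'\gamma/\sigma^2>0$ is a scalar and $b$ has $n-1$ components. The matrix $\tilde B_+$ is the *canonical form* of $B_+$. The map $B_+\mapsto\tilde B_+$ is an invertible congruence, so it preserves symmetry, semidefiniteness and rank in both directions.

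The first column of $\tilde B_+$ is $U'B^{-1/2}B_+\delta/\sigma$. Hence a symmetric $B_+$ satisfies $B_+\delta=\gamma$ exactly when

$$\tilde B_+=\begin{bmatrix}a&b'\\ b&C\end{bmatrix} \tag{2}$$

for some symmetric $C=(c_{ij})$. Since $U'E_BU=\tilde B_+-I_n$ and $U$ is orthogonal,

$$\|E_B\|_F^2=(a-1)^2+2b'b+\sum_i(c_{ii}-1)^2+\sum_{i\ne j}c_{ij}^2. \tag{3}$$

### 3.2 The least-change update

**Theorem 1 (SQN Update; Liu and Vander Wiel).** *Let $B$ be symmetric positive definite and let $\delta'\gamma>0$. Problem (1) has a unique solution. Its canonical form is (2) with*

$$C=I_{n-1}+\lambda_{\rm SQN}\,\frac{bb'}{a},\qquad \lambda_{\rm SQN}=\begin{cases}0,& r\le1,\\ 1-r^{-1},& r>1.\end{cases} \tag{4}$$

*The solution is singular if and only if $r\ge1$.*

**Proof.** Replacing $U$ by $U\operatorname{diag}(1,Q)$, with $Q$ orthogonal, replaces $b$ by $Q'b$ and $C$ by $Q'CQ$. This affects neither $a$, nor $r$, nor the validity of (4). We may therefore assume that $b=(\beta,0,\dots,0)'$. Then $bb'/a=\operatorname{diag}(r,0,\dots,0)$, and (4) reads

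$$C=\operatorname{diag}(\max\{1,r\},\,1,\dots,1). \tag{5}$$

The leading $2\times2$ block of (2) is

$$\begin{bmatrix}a&\beta\\ \beta&c_{11}\end{bmatrix},\qquad\text{with } a>0 \text{ and determinant } a(c_{11}-r).$$

It is semidefinite exactly when $c_{11}\ge r$, so every feasible $C$ satisfies this inequality. Subject to this inequality alone, the sum of squares (3) is uniquely minimized, term by term, by (5).

For that choice of $C$, the matrix $\tilde B_+$ is the direct sum of the displayed block and $I_{n-2}$. It is therefore feasible, and hence the unique solution. Its determinant is $a(\max\{1,r\}-r)$, which vanishes exactly when $r\ge1$. $\square$

The proof includes the case $b=0$, and also the case $n=2$, in which the identity block is absent. Substituting (5) into (3) gives the minimum value,

$$\min\|E_B\|_F^2=(a-1)^2+2ar+\bigl(\max\{0,r-1\}\bigr)^2.$$

### 3.3 The safeguarded update

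The next quasi-Newton step requires an invertible estimate. For this reason the SQN algorithm of Liu and Vander Wiel uses the Broyden update

$$B_+(\lambda)\equiv B-\frac{B\delta\delta'B}{\delta'B\delta}+\frac{\gamma\gamma'}{\delta'\gamma}+(\lambda-1)(\delta'\gamma)\,\omega\omega',\qquad \omega\equiv\frac{\gamma}{\delta'\gamma}-\frac{B\delta}{\delta'B\delta}, \tag{6}$$

with the safeguarded parameter

$$\lambda_\epsilon\equiv\max\{0,\;1-(1-\epsilon)r^{-1}\}.$$

Here $\epsilon$ is a small positive constant, and $\lambda_\epsilon=0$ if $r=0$. The BFGS update is $B_+(1)$. Changing the bound $c_{11}\ge r$ to $c_{11}\ge r+\epsilon$ in the preceding proof shows that the safeguarded update also solves a least-change problem exactly.

**Proposition 1 (Safeguarded Least Change).** *Let $B$ be symmetric positive definite, $\delta'\gamma>0$ and $0\le\epsilon<1$. Then $B_+(\lambda_\epsilon)$ is the unique minimizer of $\|E_B\|_F$ subject to*

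$$B_+\delta=\gamma,\qquad B_+-\epsilon B_+(1)\ge0.$$

*It is positive definite if $\epsilon>0$.*

The details are in the Appendix. The case $\epsilon=0$ identifies the solution of (1) in the original coordinates as $B_+(\lambda_{\rm SQN})$.

## 4 Discussion

The original proof of Theorem 1 starts from the same canonical form (2). It passes to the Schur complement $\Phi=C-bb'/a$ and uses the equivalence of $\tilde B_+\ge0$ and $\Phi\ge0$. Up to a constant, the squared objective is expanded as

$$\operatorname{tr}(\Phi^2)-2\operatorname{tr}(\Phi)+2b'\Phi b/a.$$

The unknown $\Phi$ is then diagonalized, $b'\Phi b$ is bounded by means of the smallest eigenvalue, and the bound is minimized over all eigenvalues. Finally $\Phi$ is rebuilt from the case of equality and converted back to $C$.

That route can be shortened by writing $C-I=\Phi-(I-bb'/a)$ and quoting Higham's theorem for the semidefinite matrix nearest to $I-bb'/a$. This shortcut still needs the Schur complement criterion and the spectrum of $I-bb'/a$, and it leaves the minimization itself to the quoted theorem.

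The proof in Section 3.2 works with $C$ throughout, so the objective remains a sum of squares of separate entries. It uses an orthogonal change of axes and the determinant test for a $2\times2$ matrix. That one test supplies the lower bound, the feasibility of the minimizer and the condition for singularity.

The argument also explains the two cases in (4). Along the second axis the old curvature estimate is $1$, and the least curvature compatible with the new data and with semidefiniteness is $r$. SQN takes the larger of these two numbers. BFGS, as the Appendix shows, takes their sum.

## Appendix: Proof of Proposition 1

Choose $U$ so that $b=(\beta,0,\dots,0)'$, and write

$$K(t)\equiv\begin{bmatrix}a&\beta\\ \beta&t\end{bmatrix}\oplus I_{n-2}.$$

We first compute the canonical form of (6), which is also given in Proposition 2 of Liu and Vander Wiel (2004). With $T\equiv U'B^{-1/2}$, the definitions and the identity $\delta'\gamma=\sigma^2a$ give

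$$TBT'=I_n,\qquad TB\delta=\sigma\begin{bmatrix}1\\0\end{bmatrix},\qquad T\gamma=\sigma\begin{bmatrix}a\\ b\end{bmatrix},\qquad T\omega=\frac1{\sigma a}\begin{bmatrix}0\\ b\end{bmatrix}.$$

Substitution in (6) yields

$$TB_+(\lambda)T'=\begin{bmatrix}a&b'\\ b&I_{n-1}+\lambda bb'/a\end{bmatrix}=K(1+\lambda r).$$

Thus BFGS has canonical form $K(1+r)$, and $B_+(\lambda_\epsilon)$ has canonical form $K(t_\epsilon)$ with $t_\epsilon\equiv\max\{1,r+\epsilon\}$.

The constraints of the proposition say that $\tilde B_+$ has the form (2) and that $\tilde B_+-\epsilon K(1+r)\ge0$. The leading $2\times2$ block of this difference is

$$\begin{bmatrix}(1-\epsilon)a&(1-\epsilon)\beta\\ (1-\epsilon)\beta&c_{11}-\epsilon(1+r)\end{bmatrix}.$$

Its first entry is positive and, because $\beta^2=ar$, its determinant is $(1-\epsilon)a(c_{11}-r-\epsilon)$. The block is therefore semidefinite exactly when $c_{11}\ge r+\epsilon$.

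Subject to this necessary inequality alone, (3) is uniquely minimized by $\tilde B_+=K(t_\epsilon)$. For that choice the difference is the direct sum of the displayed block and $(1-\epsilon)I_{n-2}$, so the full constraint holds. Finally, if $\epsilon>0$ then $t_\epsilon>r$, and $K(t_\epsilon)$ is positive definite. $\square$
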